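# ROOT-$n$ AND EFFICIENT INFERENCE IN SOME REGRESSION MODELS WITH UNKNOWN HETEROSCEDASTICITY AND LONG MEMORY DESIGN AND ERRORS

Claude

*Autonomous unpublished manuscript*

Consider a linear regression model whose errors are multiplied by an unknown measurable function $\sigma$ of the design. With long memory (LM) errors of index $H$, least squares generally converges at the rate $n^{1-H}$. We construct an estimator of all the coefficients, intercept included, that is $n^{1/2}$-consistent whenever $\sigma$ is not a linear combination of the regressors. The design must be time reversible and obey two forecasting bounds, as Gaussian FARIMA processes and fractional Gaussian noise do for every LM parameter. The errors may be any centered stationary ergodic process independent of the design, subject to moment and small ball conditions. For a class of LM moving average errors with finite Fisher information, the condition on $\sigma$ is also necessary. The asymptotic covariance is at most the Gauss–Markov bound for known $\sigma$ and known error spectrum. For symmetric LM errors, under stronger moment conditions and a condition on the score, it equals the Fisher information bound for known $\sigma$ and known error law. This last bound can be unattainable without symmetry. We also obtain a lack-of-fit test with $n^{1/2}$ local power in the directions outside the span of $\sigma$ and the regressors.

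**1. Introduction.** Suppose that $(X_t,Y_t)$, $1\le t\le n$, are observed from the model

$$Y_t=\beta' r(X_t)+\sigma(X_t)u_t,\qquad \beta\in\mathbb R^q. \tag{1.1}$$

Here $r$ is a known vector of functions, $\sigma>0$ is unknown, and $\{X_t\}$ and $\{u_t\}$ are independent stationary processes. The leading example has a Gaussian design with LM parameter $h\in(1/2,1)$ and errors

$$u_t=\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad a_j\sim Cj^{H-3/2},\quad C\neq0,\quad 1/2<H<1, \tag{1.2}$$

where the $\varepsilon_t$ are i.i.d. with mean 0 and variance 1.

Guo and Koul [4] studied the least squares estimator (LSE) in this example. For $r(x)=(1,x)'$, its rate is in general $n^{1-H}$. When the design is centered and $\sigma$ is even, the slope estimator is $n^{1/2}$-consistent for $H+h<3/2$, but it can have a slower rate and a nonnormal limit otherwise. They raised the question of adapting to both $\sigma$ and the error spectrum, and noted that this would first require a preliminary $n^{1/2}$-consistent estimator. They also proposed a lack-of-fit test. It operates on the scale $n^{H-1}$ and requires estimators of $H$ and $\sigma$.

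For constant $\sigma$, Robinson and Hidalgo [14] obtained $n^{1/2}$-consistent slope estimators under LM in both processes, and Hidalgo and Robinson [8] attained the Gauss–Markov bound with an unknown spectrum. Adaptive estimation with homoscedastic FARIMA errors is treated in [5]. Hidalgo [7] adapted to heteroscedasticity and serial correlation together, under weak dependence. In homoscedastic nonparametric regression with independent design, LM affects the level of the regression function but not its shape [2]. The additional difficulty caused by a nonconstant $\sigma$ is discussed in [10]. Recently, [6] restored a normal limit by random weighting, at a rate slower than that of the LSE. We know of no earlier $n^{1/2}$-consistent estimator of $\beta$ in (1.1)–(1.2) for a general unknown $\sigma$.

A simple case shows why such an estimator can exist. Let $r\equiv1$, and let the design be i.i.d. with two values, at which $\sigma$ equals $s_1\ne s_2$. Up to $O_p(n^{-1/2})$, the two groups sample the same empirical distribution of the $u_t$. Their means therefore estimate $\beta+s_1\bar u$ and $\beta+s_2\bar u$, and the ratio of their standard deviations estimates $s_1/s_2$, all at the rate $n^{1/2}$. The slowly converging average $\bar u$ can then be eliminated.

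In general, if $\sigma$ were known, one could divide (1.1) by it and proceed along the lines of [14]. A function that is only measurable, however, cannot be estimated at any guaranteed rate, and LM magnifies the error of a plug-in estimator. We therefore do not estimate $\sigma$. With $e_t=Y_t-\beta'r(X_t)$, we use the factorization

$$w(X_s,X_t)\,e_s|e_t|=\{w(X_s,X_t)\sigma(X_s)\sigma(X_t)\}\,u_s|u_t|,\qquad w(x,y)=-w(y,x).$$

Whatever $\sigma$ is, the expression in braces changes sign under time reversal. For the usual LM Gaussian designs, such functions turn out to be centered and to have short memory. This gives a central limit theorem conditionally on the errors. The second ingredient is that these products and their higher degree versions approximate the oracle scores.

Section 2 develops these estimating equations and the preliminary estimator. Section 3 gives the final estimator and compares it with the Gauss–Markov bound. Section 4 contains the lower bounds and the efficiency theorem, and Corollary 4.1 collects the consequences for (1.2). In particular, in simple linear regression with these Gaussian designs, every nonconstant $\sigma$ satisfying our moment conditions makes both coefficients estimable at the rate $n^{1/2}$, for all $H$ and $h$. Section 5 treats lack-of-fit testing. The Appendix contains the remaining proofs.

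Several tools are borrowed. Cancelling an unknown multiplicative factor is familiar from panel data [15], and heteroscedasticity is used for identification in a different problem in [12]. Adaptation through a growing list of moment conditions follows Newey [11]. The role of symmetry in adaptation is classical [1]. The proofs use second quantization [9], the dependent Lindeberg method [13] and the van Trees argument [3].

The results have limitations. Our design condition requires more regularity than the covariance asymptotics assumed in [4], although it covers the design simulated there. The limit theorems are pointwise in $\sigma$ and in the laws of the two processes. We do not determine the optimal variance for asymmetric errors. The tuning sequences are chosen to simplify the proofs and are not recommendations for finite samples.

Throughout, $C$ denotes a finite constant that may change between occurrences, $\|\cdot\|_p$ is the $L_p$ norm, $B^+$ is the Moore–Penrose inverse of $B$, and $\mathbf i=\sqrt{-1}$. Autocovariances and spectral densities are related by $\gamma_\xi(l)=\int e^{\mathbf il\lambda}f_\xi(\lambda)\,d\lambda$, with integrals over $[-\pi,\pi]$. We write $F_u$ for the spectral measure of $u$, and $f_u$ for the density of its absolutely continuous part. Functions of $x$ are identified if they agree almost surely under the design law.

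**2. Estimating equations and a preliminary estimator.** Let $X_t$ take values in a Euclidean space, and let $\mathcal F_t$ be generated by $X_s$, $s\le t$. A function of a block of consecutive design variables is *antisymmetric* if reversing the order of its arguments changes its sign. Put $\sigma_t=\sigma(X_t)$ and $Z_t=r(X_t)/\sigma_t$.

The procedure involves a degree bound $d\in\{1,2,\ldots,\infty\}$, chosen by the user. The choice $d=1$ suffices except for Theorem 4.2. The following assumptions are to hold for some $C<\infty$ and $0<\delta<1$, which need not be known.

ASSUMPTION 1. The design is stationary and time reversible. For all $m,l\ge1$ and all square integrable $F=F(X_{1-m},\ldots,X_0)$,

$$\|E(F|\mathcal F_{-l})-EF\|_2\le Cm^Cl^{-\delta}\|F\|_2, \tag{2.1}$$

$$\|E(F|\mathcal F_{-l})\|_2\le Cm^Cl^{-1-\delta}\|F\|_2\qquad\text{if $F$ is antisymmetric.} \tag{2.2}$$

This holds trivially for i.i.d. designs. By Lemma A.1, it holds for invertible Gaussian FARIMA processes and fractional Gaussian noise with any $h\in(1/2,1)$, and for their instantaneous measurable transforms.

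ASSUMPTION 2. The process $u$ is stationary, ergodic and independent of the design. Also, $Eu_0=0$ and $P(|u_0|\le x)\le Cx^\delta$ for $x>0$.

ASSUMPTION 3. The matrix $Er(X_0)r(X_0)'$ is nonsingular, $E|Z_0|^2<\infty$, and for all integers $1\le i\le d$,

$$\|u_0\|_{8i}+\|r(X_0)\|_{8i}+\|\sigma_0\|_{8i}\le Ce^{Ci}.$$

For $d=1$, the last display only asks for eighth moments.

Let $\mathcal N=\{c:c'Z_0\text{ is a.s. constant}\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. If $\sigma\notin\operatorname{span}(r)$, then $\mathcal N=\{0\}$ and $\Pi=I$. If $\sigma=\nu'r$, then $\mathcal N$ is the line spanned by $\nu$.

ASSUMPTION 4. If $\sigma\in\operatorname{span}(r)$, then $\bar u:=n^{-1}\sum_{t=1}^nu_t=O_p(n^{-\delta})$.

Assumptions 1–4 are in force throughout Sections 2–5. The errors (1.2) always satisfy Assumptions 2 and 4; see Lemma A.2.

Consider triples $(m,B,p)$, where $m\ge2$, $B$ is a box with rational corners in the space of $(X_1,\ldots,X_m)$, and $p=(p_i)_{i\le m/2}$ consists of nonnegative integers with $1\le|p|:=\sum p_i\le d$. To each triple attach

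$$w(x_1,\ldots,x_m)=1_B(x_1,\ldots,x_m)-1_B(x_m,\ldots,x_1),\qquad Q(y_1,\ldots,y_m)=\prod_{i\le m/2}\big(y_i\,|y_{m+1-i}|\big)^{p_i}.$$

List all triples, with repetitions if necessary, so that the $j$th has $m_j\le j+1$ and degree $d_j:=|p|\le(1+\log j)^{1/2}$. Let $e_t(b)=Y_t-b'r(X_t)$. Using bold letters for the block of $m_j$ consecutive values ending at time $t$, define

$$g_{jt}(b)=w_j(\mathbf X_t)\,Q_j(\mathbf e_t(b)).$$

At the true parameter,

$$g_{jt}(\beta)=A_{jt}U_{jt},\qquad A_{jt}=w_j(\mathbf X_t)Q_j(\boldsymbol\sigma_t),\qquad U_{jt}=Q_j(\mathbf u_t). \tag{2.3}$$

Since $\sigma>0$, the function $A_{jt}$ is antisymmetric, and hence centered.

Let $K=\lfloor\log n\rfloor$, $L=\lfloor\exp\sqrt{\log n}\rfloor$ and $g_t=(g_{1t},\ldots,g_{Kt})'$. With sums over $K<s,t\le n$, put

$$\bar g(b)=\frac1n\sum_tg_t(b),\qquad \hat D(b)=-\frac{\partial\bar g(b)}{\partial b'},\qquad \hat\Omega(b)=\frac1n\sum_{s,t}\Big(1-\frac{|s-t|}L\Big)_+g_s(b)g_t(b)'.$$

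The derivative of $|y|$ at zero is taken to be zero. The matrix $\hat\Omega(b)$ is nonnegative definite. For the proofs we also need

$$G_n=n^{1/2}\bar g(\beta),\qquad D_n=E\{\hat D(\beta)|u\},\qquad \Omega_n=E(G_nG_n'|u).$$

The corresponding population quantities, for a square integrable $z_t=z(X_t)$, are

$$\Omega_{jk}=\sum_{l\in\mathbb Z}Eg_{j0}(\beta)g_{kl}(\beta),\qquad D_j[z]=\sum_sE(A_{j0}z_s)\,E\frac{\partial U_{j0}}{\partial u_s}.$$

The first series converges by (2.2). Let $D$ be the matrix with $q$ columns defined by $Dc=D[c'Z]$. Both $D$ and $D_n$ vanish on $\mathcal N$, because $EA_{jt}=0$. Finally, set

$$\mathcal I[z]=\sup_\theta\{2\theta'D[z]-\theta'\Omega\theta\}, \tag{2.4}$$

where $\theta$ ranges over finitely supported sequences.

For a vector or matrix with rows $x_j$, let $\|x\|_*^2=\sum_j2^{-j}|x_j|^2$, with finite arrays padded by zeros. Call a sequence *moderate* if it is $O_p(K^N)$ for some $N$, and *negligible* if it is $o_p(K^{-N})$ for every $N$. In particular, $L^{-\delta}$ and $L^Cn^{-\eta}$, $\eta>0$, are negligible. The next two lemmas are proved in the Appendix.

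LEMMA 2.1. (a) *We have $EG_{nj}^2+|D_j|\le Cj^C$, and $\Omega_{n,jk}\to_p\Omega_{jk}$ for fixed $j,k$. The arrays $G_n$, $D_n$ and $\Omega_n$ are moderate.*

(b) *If $\epsilon_n\to0$, then $\|D_n-D\|_*+\sup_{|b-\beta|\le\epsilon_n}\|\hat D(b)-D\|_*\to_p0$.*

(c) *For each $\eta>0$, the differences $\hat D(b)-D_n$ and $\hat\Omega(b)-\Omega_n$ are negligible, uniformly in $|b-\beta|\le n^{-\eta}$. So is $n^{1/2}\bar g(b)-G_n$, uniformly over such $b$ with $b-\beta\in\mathcal N$.*

LEMMA 2.2. *If $\theta_n\in\mathbb R^K$ is moderate and is a function of $u$, then*

$$E\{\exp(\mathbf i\theta_n'G_n)|u\}-\exp(-\theta_n'\Omega_n\theta_n/2)\to_p0.$$

The following lemma shows that the estimating equations reproduce scores that involve $\sigma$. A time subscript on a function of the two processes denotes its shift.

LEMMA 2.3. *Let $W=\sum_i\phi_iz_{-i}$ be a finite sum with $\sum_i\phi_i=0$. Let $P$ be a polynomial in finitely many $u_s$, each of whose monomials has mean zero and degree at most $d$. Then*

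$$\mathcal I[z]\ge2\sum_sE(Wz_s)\,E\frac{\partial P}{\partial u_s}-\sum_l\gamma_W(l)\gamma_P(l). \tag{2.5}$$

PROOF. Let $\mathcal C$ be the linear span of the functions $FG$, where $F$ is a square integrable antisymmetric function of a design block and $G$ is a finite product of at most $2d$ factors $u_s$ or $|u_s|$. For $\Phi\in\mathcal C$, put

$$N(\Phi)=\lim_nn^{-1/2}\Big\|\sum_{t=1}^n\Phi_t\Big\|_2,\qquad \Delta(\Phi)=\sum_sE\Big(z_s\frac{\partial\Phi}{\partial u_s}\Big).$$

By (2.2), the limit exists and

$$N(FG)\le C_m\|F\|_2\|G\|_2, \tag{2.6}$$

where $C_m$ depends only on the block length $m$ of $F$. The seminorm $N+|\Delta|$ vanishes on $\Phi_l-\Phi$.

Let $\mathcal C_0$ be the closure in $\mathcal C$, under this seminorm, of the span of the $g_{j0}(\beta)$. By (2.4),

$$\mathcal I[z]\ge2\Delta(\Phi)-N(\Phi)^2,\qquad \Phi\in\mathcal C_0.$$

Now $W$ is a linear combination of the antisymmetric functions $z_{i+1}-z_i$, so $WP\in\mathcal C$. It suffices to prove that $WP\in\mathcal C_0$ when $P$ is a monomial.

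First, $FQ(\mathbf u)\in\mathcal C_0$ whenever $Q$ is one of the listed functions and $F$ is square integrable and antisymmetric on the same block. Indeed, $Q(\boldsymbol\sigma)^2$ times the law of the block is a finite measure invariant under reversal. Indicators of rational boxes span a dense subspace of its $L_2$ space. Thus the antisymmetric function $F/Q(\boldsymbol\sigma)$ is a limit in that space of linear combinations of the functions $w$. The assertion follows from (2.3), (2.6) and the Cauchy–Schwarz inequality.

Next, shift time so that $W$ and $P=\prod u_i^{p_i}$ involve only the times $1,\ldots,m$. Put

$$W^*=W(X_m,\ldots,X_1),\qquad P^*=\prod_i|u_{m+1-i}|^{p_i}.$$

For $l\ge m$, the function $W-W^*_l$ is antisymmetric on the block $1,\ldots,m+l$, and $PP^*_l$ is a listed function $Q$ on that block. Hence $(W-W_l^*)PP_l^*\in\mathcal C_0$. Shift its second term by $-l$, and let $\operatorname{Av}$ denote the average over $m\le l<m+J$. We obtain

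$$\Psi^J:=WP\operatorname{Av}P^*_l-W^*P^*\operatorname{Av}P_{-l}\in\mathcal C_0.$$

As $J\to\infty$, the ergodic theorem gives $\operatorname{Av}P_l^*\to EP^*>0$ and $\operatorname{Av}P_{-l}\to EP=0$ in $L_4$. By (2.6), $N(\Psi^J-WP\,EP^*)\to0$.

It remains to consider $\Delta$. In $\Delta(WPP_l^*)$, the terms in which $P_l^*$ is differentiated have coefficients $E(Wz_s)$ with $l<s\le l+m$. These tend to zero as $l\to\infty$. The other terms have Cesàro limit $\Delta(WP)EP^*$. In the same way,

$$\operatorname{Av}\Delta(W^*P^*P_{-l})\to\Delta(W^*P^*)EP=0.$$

Thus $\Delta(\Psi^J-WP\,EP^*)\to0$, and $WP\in\mathcal C_0$. □

Applying (2.2) to $z_{l+1}-z_l$ shows that $\gamma_z(l+1)-\gamma_z(l)$ is summable. So are $E(Wz_s)$ and $\gamma_W(l)$. Since also $\gamma_z(l)\to0$, the centered process $z_t-Ez_0$ has a spectral density $f_z$, and $(1-\cos\lambda)f_z(\lambda)$ is bounded.

LEMMA 2.4. *With $0/0=0$, we have $\mathcal I[z]\ge(2\pi)^{-1}\int f_z/f_u\,d\lambda$. In particular, $D[z]=0$ if and only if $z$ is constant.*

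PROOF. In (2.5), take $P=u_0$ and a symmetric filter with transfer function $\phi$. This gives

$$\mathcal I[z]\ge2\int\phi f_z\,d\lambda-2\pi\int\phi^2f_z\,dF_u$$

for $\phi=(1-\cos\lambda)\chi$, with $\chi$ any real even trigonometric polynomial. The right side is continuous in $\chi\in L_2(d\lambda+dF_u)$. The inequality therefore holds for every bounded even Borel function $\phi$ that vanishes near zero.

Take $\phi=\min\{M,(2\pi f_u)^{-1}\}1\{|\lambda|>1/M\}$, modified to vanish on a symmetric Lebesgue null set carrying the singular part of $F_u$. The right side is then at least $\int\phi f_z\,d\lambda$. Let $M\to\infty$.

If $D[z]=0$, then $\mathcal I[z]=0$, so $f_z=0$ a.e. and $z$ is constant. The converse follows from $EA_{j0}=0$. □

Let $\tilde\beta$ be the LSE, which is unique with probability tending to one. The preliminary estimator is

$$\check\beta\in\mathop{\arg\min}_{|b-\tilde\beta|\le1}\big\{\|\bar g(b)\|_*+K^{-1}|b-\tilde\beta|\big\}. \tag{2.7}$$

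We choose $\check\beta-\tilde\beta$ as a measurable function of the design and the least squares residuals. This makes $\check\beta$ regression equivariant.

THEOREM 2.1. *Under Assumptions 1–4,*

$$\Pi(\check\beta-\beta)=O_p(n^{-1/2}),\qquad |\check\beta-\beta|\le2|\tilde\beta-\beta|+O_p(n^{-1/2}\log n).$$

PROOF. By (A.1) below, $\tilde\beta-\beta=O_p(|\bar u|+n^{-\delta/2})=o_p(1)$. Also, $\|G_n\|_*=O_p(1)$. Comparing the criterion (2.7) at $\check\beta$ and at $\beta$ gives the second assertion.

Put $\beta^\circ=\beta+(I-\Pi)(\check\beta-\beta)$. If $\mathcal N=\{0\}$, then $\beta^\circ=\beta$. Otherwise, $\beta^\circ-\beta=O_p(n^{-\delta/2})$ by Assumption 4. In both cases, Lemma 2.1 gives $\|\bar g(\beta^\circ)\|_*=O_p(n^{-1/2})$.

By Lemma 2.4, there is $c_0>0$ such that $\|Dx\|_*\ge c_0|x|$ on $\mathcal N^\perp$. Integrate $\hat D$ along the segment from $\beta^\circ$ to $\check\beta$ and use Lemma 2.1(b). Then compare the criterion at these two points. This gives

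$$\begin{aligned}(c_0-o_p(1))|\check\beta-\beta^\circ|&\le\|\bar g(\check\beta)\|_*+\|\bar g(\beta^\circ)\|_*\\&\le2\|\bar g(\beta^\circ)\|_*+K^{-1}|\check\beta-\beta^\circ|.\end{aligned}$$

Since $\check\beta-\beta^\circ=\Pi(\check\beta-\beta)$, the proof is complete. □

It follows that $\check\beta-\beta=O_p(n^{-\delta/2})$ in all cases. By Lemma 2.1(c), uniformly for bounded $x$,

$$n^{1/2}\bar g(\beta^\circ+n^{-1/2}x)=G_n-D_nx+\text{a negligible term}. \tag{2.8}$$

**3. Asymptotic distribution of the adaptive estimator.** Write $\hat D=\hat D(\check\beta)$ and $\hat\Omega=\hat\Omega(\check\beta)$. Define

$$\hat{\mathcal I}=\hat D'(\hat\Omega+K^{-1}I)^{-1}\hat D,\qquad \hat M=(\hat{\mathcal I}+K^{-1}I)^{-1}\hat D'(\hat\Omega+K^{-1}I)^{-1},$$

$$\hat\beta=\check\beta+\hat M\bar g(\check\beta),\qquad \hat V=\hat M\hat\Omega\hat M'. \tag{3.1}$$

The construction uses no estimator of $\sigma$, $H$ or $h$. Nor does it require knowing whether $\sigma\in\operatorname{span}(r)$.

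Let $\mathcal I_n$, $M_n$ and $V_n$ be given by the same formulas with $D_n$ and $\Omega_n$ in place of $\hat D$ and $\hat\Omega$. Their randomness comes from $u$ alone.

Let $f_Z$ be the spectral density matrix of $Z_t-EZ_0$, and put

$$\Sigma=\frac1{2\pi}\int\frac{f_Z(\lambda)}{f_u(\lambda)}\,d\lambda .$$

For LM errors, this is the Gauss–Markov information matrix of the infeasible regression of $Y_t/\sigma_t$ on $Z_t$; compare [14]. When it is finite, its null space is $\mathcal N$.

THEOREM 3.1. *Suppose Assumptions 1–4 hold.*

(a) *We have $V_n=O_p(1)$, $\hat V-V_n\to_p0$ and $\hat\beta-\check\beta=O_p(n^{-1/2})$. For every $v\in\mathbb R^q$,*

$$E\big[\exp\{\mathbf i\,n^{1/2}v'\Pi(\hat\beta-\beta)\}\,\big|\,u\big]-\exp(-v'V_nv/2)\to_p0.$$

(b) *If $\Sigma$ is finite, then $V_n\le\Sigma^++o_p(1)I$.*

(c) *If $u$ has the form (1.2), then $V_n$ converges in probability to a nonrandom matrix $V$, and $n^{1/2}\Pi(\hat\beta-\beta)\to_dN(0,V)$.*

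PROOF. For every symmetric matrix $B$,

$$\mathcal I[c'Z]\ge c'Bc\ \text{ for all }c\quad\Longrightarrow\quad\mathcal I_n\ge B-o_p(1)I. \tag{3.2}$$

To see this, write

$$c'\mathcal I_nc=\sup_{\theta\in\mathbb R^K}\{2\theta'D_nc-\theta'\Omega_n\theta-|\theta|^2/K\}.$$

Given $\epsilon>0$, compactness provides finitely many finitely supported $\theta$ such that, for each unit vector $c$, one of them satisfies $2\theta'Dc-\theta'\Omega\theta>c'Bc-\epsilon$. Applying Lemma 2.1 to these $\theta$ proves (3.2).

The function $c\mapsto\mathcal I[c'Z]$ is lower semicontinuous, is homogeneous of degree two, and depends only on $\Pi c$. By Lemma 2.4, it is positive off $\mathcal N$. Hence (3.2) yields a constant $c_1>0$ such that $\mathcal I_n\ge c_1\Pi$ with probability tending to one. The matrix $\mathcal I_n$ vanishes on $\mathcal N$, and

$$V_n\le(\mathcal I_n+K^{-1}I)^{-1}\mathcal I_n(\mathcal I_n+K^{-1}I)^{-1}\le\mathcal I_n^+. \tag{3.3}$$

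Thus $V_n=O_p(1)$. Part (b) follows from (3.2), (3.3) and Lemma 2.4.

All inverses in the definition of $\hat M$ have norm at most $K$. Lemma 2.1 therefore shows that $M_n$ is moderate and that $\hat M-M_n$ and $\hat V-V_n$ are negligible. Put $x_n=n^{1/2}\Pi(\check\beta-\beta)=O_p(1)$. By (2.8),

$$n^{1/2}(\hat\beta-\beta^\circ)=M_nG_n+K^{-1}(\mathcal I_n+K^{-1}I)^{-1}x_n+o_p(1).$$

The middle term is $O_p(K^{-1})$, because $x_n\in\mathcal N^\perp$. Moreover, $\Pi M_n=M_n$ and $\Pi\beta^\circ=\Pi\beta$. Part (a) now follows from Lemma 2.2 with $\theta_n=M_n'v$.

For (c), let $D^K$ and $\Omega^K$ be the truncations of $D$ and $\Omega$. Form $\mathcal I^K$, $M^K$ and $V^K$ from them. By Lemma A.2, $\mathcal I_n-\mathcal I^K$ and $V_n-V^K$ are negligible. Define a quadratic form by

$$v'Vv=\inf\{\theta'\Omega\theta:\ \theta\text{ finitely supported},\ D'\theta=\Pi v\}.$$

It is finite because $D$ has null space $\mathcal N$. For large $K$,

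$$v'V^Kv\le v'(\mathcal I^K)^+v=\min\{\theta'\Omega\theta+|\theta|^2/K:\ \theta\in\mathbb R^K,\ D'\theta=\Pi v\},$$

and the right side tends to $v'Vv$. Conversely, $v'V^Kv=\theta'\Omega\theta$ for $\theta=(M^K)'v$, and

$$v_K:=D'\theta=\mathcal I^K(\mathcal I^K+K^{-1}I)^{-1}v\to\Pi v.$$

Hence $v'V^Kv\ge v_K'Vv_K\to v'Vv$. □

**4. Efficiency.** We now compare $\hat\beta$ with estimators that may use $\sigma$ and the laws of both processes.

ASSUMPTION 5. There is a square integrable function $\psi_0$ of $u$, with shifts $\psi_t$, such that

$$E\{\psi_tG(u)\}=E\{\partial G(u)/\partial u_t\} \tag{4.1}$$

for every bounded smooth function $G$ of finitely many coordinates with bounded gradient. The process $\psi$ has a bounded spectral density $f_\psi$, and $f_\psi(\lambda)\to0$ as $\lambda\to0$.

Thus $\psi$ is the location score of the error process. The last condition expresses LM in terms of information. Define

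$$\mathcal J=2\pi\int f_Z(\lambda)f_\psi(\lambda)\,d\lambda.$$

By truncation, (4.1) gives $E\psi_tu_0=1\{t=0\}$. The cross-spectral density of $\psi$ and $u$ is therefore $(2\pi)^{-1}$, so $f_uf_\psi\ge(2\pi)^{-2}$ a.e. Consequently, $\mathcal J\ge\Sigma$, and the null space of $\mathcal J$ is $\mathcal N$.

THEOREM 4.1. *Suppose Assumptions 1–5 hold.*

(a) *For $v\in\mathcal N^\perp$ and any estimators $T_n$,*

$$\lim_{M\to\infty}\liminf_n\sup_{|b-\beta|\le Mn^{-1/2}}E_b\min\{n(T_n-v'b)^2,M^2\}\ge v'\mathcal J^+v. \tag{4.2}$$

(b) *Adding $s\sigma$ to the regression function changes the law of the sample by at most $|s|\,o(n^{1/2})$ in total variation. If $f_\psi(\lambda)\le C|\lambda|^{2H-1}$ with $1/2<H<1$, the change is at most $C|s|n^{1-H}$.*

*Consequently, if $v\notin\mathcal N^\perp$, no estimator of $v'\beta$ is $n^{1/2}$-consistent uniformly in a neighborhood of $\beta$. Under the additional bound on $f_\psi$, none has error $o_p(n^{H-1})$ uniformly there.*

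(c) *Suppose also that the design is i.i.d., $Z_0$ is bounded and $Eu_0^2\psi_0^2<\infty$. Extend the supremum in (4.2) to all scale functions $\tilde\sigma$ with $\sup|\log(\tilde\sigma/\sigma)|\le Mn^{-1/2}$. Then, for $0\ne v\in\mathcal N^\perp$, the lower bound becomes $v'\mathcal J^+v/(1-\rho^2)$, where $\rho=\operatorname{Correl}(\psi_0,u_0\psi_0)$.*

PROOF. Suppose we observe the design and $y_t=u_t+\tau z_t$, $1\le t\le n$. Put $S=\sum_{t=1}^nz_t\psi_t$. For statistics $T$ that are smooth and compactly supported, (4.1) gives

$$E_\tau T-E_0T=\int_0^\tau E_s(TS)\,ds. \tag{4.3}$$

Both sides are integrals of $T$ against finite signed measures, so (4.3) extends to all bounded measurable $T$.

Take $z_t\equiv1$. By Fejér's theorem, $ES^2=o(n)$. Under the additional bound on $f_\psi$,

$$ES^2\le C\int|\lambda|^{2H-1}\min(n^2,\lambda^{-2})\,d\lambda\le Cn^{2-2H}.$$

This proves the total variation bounds in (b). The statements about estimators follow by comparing $\beta$ with $\beta+s\nu$.

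For (a), assume $v\ne0$ and take

$$c=\frac{\mathcal J^+v}{v'\mathcal J^+v},\qquad b=\beta+n^{-1/2}\tau c,\qquad z_t=n^{-1/2}c'Z_t.$$

Then $y_t=e_t(\beta)/\sigma_t$ and $\tau=n^{1/2}v'(b-\beta)$. The mean of $z_t$ contributes $o(1)$ to $ES^2$. The centered part contributes $2\pi$ times the integral of $c'f_Zc$ against the $n$th Fejér mean of $f_\psi$. By dominated convergence,

$$ES^2\to c'\mathcal Jc=1/v'\mathcal J^+v.$$

Give $\tau$ the density $p(\tau)=R^{-1}\cos^2(\pi\tau/2R)$ on $[-R,R]$, whose Fisher information is $\pi^2/R^2$. Since $ES=0$, (4.3) and integration by parts give

$$\int E_\tau\big[(T-\tau)\{S+p'(\tau)/p(\tau)\}\big]\,p(\tau)\,d\tau=1.$$

By the Cauchy–Schwarz inequality, the quadratic Bayes risk of every bounded $T$ is at least $(ES^2+\pi^2/R^2)^{-1}$. Apply this to $n^{1/2}(T_n-v'\beta)$ clipped to $[-R,R]$, with $R=M/\max(2,|c|)$. Its squared error is at most the loss in (4.2), which proves (a).

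For (c), use $y_t=\tau z_t+e^{\tau k_t}u_t$, where $k_t=\kappa(z_t-Ez_t)$ and $\kappa$ is a constant. Then (4.3) holds with the centered score

$$S_\tau=\sum_{t=1}^n\{z_te^{-\tau k_t}\psi_t+k_t(u_t\psi_t-1)\}.$$

Since $f_\psi$ is bounded, dropping the factors $e^{-\tau k_t}$ changes $S_\tau$ by $o(1)$ in $L_2$, uniformly for bounded $\tau$. Hence

$$ES_\tau^2\to\operatorname{Var}(c'Z_0)\,E\{\psi_0+\kappa(u_0\psi_0-1)\}^2.$$

The minimum over $\kappa$ is $(1-\rho^2)c'\mathcal Jc$. The rest of the argument is unchanged. □

THEOREM 4.2. *Suppose Assumptions 1–5 hold with $d=\infty$. Suppose also that the processes $u$ and $-u$ have the same law, and that $Ee^{c|u_0|}<\infty$ for some $c>0$. Then*

$$n^{1/2}\Pi(\hat\beta-\beta)\to_dN(0,\mathcal J^+),\qquad \hat V\to_p\mathcal J^+,$$

*and $v'\hat\beta$ attains equality in (4.2) for every $v\in\mathcal N^\perp$.*

PROOF. The exponential moment makes polynomials dense in $L_2$ of the law of $u$. The score is determined by (4.1), so symmetry implies $\psi_0(-u)=-\psi_0(u)$. Thus $\psi_0$ is an $L_2$ limit of odd polynomials $P$, all of whose monomials have mean zero. By truncation, $E\,\partial P/\partial u_s=EP\psi_s$.

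Let $P\to\psi_0$ in (2.5). This is permitted because $E(Wz_s)$ and $\gamma_W(l)$ are summable. For a symmetric filter with transfer function $\phi$, we obtain

$$\mathcal I[z]\ge2\pi\int(2\phi-\phi^2)f_zf_\psi\,d\lambda.$$

Take $\phi=1-\cos^{2N}(\lambda/2)$ and let $N\to\infty$. This gives $\mathcal I[c'Z]\ge c'\mathcal Jc$. By (3.2) and (3.3),

$$V_n\le\mathcal J^++o_p(1)I.$$

Let $V$ be a limit in distribution of $V_n$ along a subsequence. Then $0\le V\le\mathcal J^+$ a.s. By Theorem 3.1(a), along this subsequence $n^{1/2}\Pi(\hat\beta-\beta)$ converges to a centered normal mixture with covariance $EV$. Since $\hat\beta$ is equivariant, (4.2) gives $EV\ge\mathcal J^+$. Hence $V=\mathcal J^+$ a.s., and all the assertions follow. □

The next corollary specializes these results to the moving average errors of [4].

COROLLARY 4.1. *Let the design satisfy Assumption 1, for instance by being an invertible Gaussian FARIMA process or fractional Gaussian noise with any $h\in(1/2,1)$. Let $u$ satisfy (1.2), with $f_u(\lambda)\ge c|\lambda|^{1-2H}$ on $[-\pi,\pi]$ for some $c>0$. Suppose Assumption 3 holds. In (b) and (c), assume that $\varepsilon_0$ has finite Fisher information $I_\varepsilon$ for location.*

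(a) *We have $n^{1/2}\Pi(\hat\beta-\beta)\to_dN(0,V)$, $\hat V\to_pV$ and $V\le\Sigma^+$.*

(b) *The whole vector $\beta$ admits a locally uniformly $n^{1/2}$-consistent estimator if and only if $\sigma\notin\operatorname{span}(r)$. If $\sigma\in\operatorname{span}(r)$, the optimal rate is $n^{1-H}$. In both cases, $\hat\beta$ attains the optimal rate.*

(c) *We have $\mathcal J=I_\varepsilon\Sigma$ and $V\ge\mathcal J^+$. Equality holds if $\varepsilon_0$ is normal. It also holds if $d=\infty$ and $\varepsilon_0$ is symmetric with a finite exponential moment.*

PROOF. Part (a) is Theorem 3.1. Lemma A.2 verifies Assumption 5, with

$$f_\psi=\frac{I_\varepsilon}{4\pi^2f_u}\le C|\lambda|^{2H-1}.$$

Since $\sum_{s,t\le n}|\gamma_u(s-t)|=O(n^{2H})$, the error of the LSE is $O_p(n^{H-1})$. Part (b) now follows from equivariance and Theorems 2.1, 3.1(a) and 4.1(b).

The inequality in (c) follows from (4.2). For normal innovations, $I_\varepsilon=1$, so (a) gives equality. In the last case, $u$ inherits symmetry and an exponential moment from the innovations, and Theorem 4.2 applies. □

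REMARK 4.1. In the setting of Corollary 4.1(c) with $\sigma\notin\operatorname{span}(r)$,

$$n(\hat\beta-\beta)'\hat V^{-1}(\hat\beta-\beta)\to_d\chi^2_q.$$

This covers the model simulated in [4], where $r(x)=(1,x)'$, $\sigma^2(x)=1+x^2$ and the errors are Gaussian FARIMA. There, $\hat\beta$ is efficient for both coefficients and all $H,h$.

REMARK 4.2. By Theorem 4.1(c), an unknown $\sigma$ can have a first order cost when the errors are asymmetric. For FARIMA$(0,H-1/2,0)$ errors with innovation score $\varsigma$, the formula for $\psi$ in the proof of Lemma A.2 gives $Eu_0\psi_0^2=E\varepsilon_0\varsigma^2(\varepsilon_0)$. This is nonzero for standardized gamma innovations of shape greater than 2, so that $\rho\ne0$.

**5. Regression model diagnostics.** Now let $Y_t=\mu(X_t)+\sigma(X_t)u_t$, and consider $H_0:\mu\in\operatorname{span}(r)$. With $\zeta\sim N(0,I_K)$ independent of the data, put

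$$\mathcal T_n=n^{1/2}\|\bar g(\check\beta)\|_*,\qquad \mathcal T_n^*=\min_{x\in\mathbb R^q}\big\{\|\hat\Omega^{1/2}\zeta-\hat Dx\|_*+|x|/K\big\}.$$

Reject $H_0$ when $\mathcal T_n$ exceeds the conditional $(1-\alpha)$-quantile of $\mathcal T_n^*$ given the data.

In the Hilbert space with norm $\|\cdot\|_*$, let $\mathbb G$ be a centered Gaussian element with $E\mathbb G_j\mathbb G_k=\Omega_{jk}$. Let $\Pi_*$ be the projection onto the orthogonal complement of the columns of $D$.

THEOREM 5.1. *Suppose Assumptions 1–4 hold, and let $\ell$ satisfy the moment conditions imposed on $r$.*

(a) *If $\mu=\beta'r+n^{-1/2}\ell$, then*

$$\mathcal T_n\to_d\|\Pi_*(\mathbb G+D[\ell/\sigma])\|_*,$$

*and the conditional law of $\mathcal T_n^*$ converges in probability to that of $\|\Pi_*\mathbb G\|_*$. The shift $\Pi_*D[\ell/\sigma]$ is nonzero if and only if $\ell\notin\operatorname{span}(r,\sigma)$.*

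(b) *Suppose $\Pi_*\mathbb G$ is not a.s. zero. This holds under Assumption 5 unless the law of $X_0$ is concentrated on at most $q+1$ points. Then the rejection probability tends to $\alpha$ under $H_0$. Its limit under the alternatives in (a) exceeds $\alpha$ for every $\ell\notin\operatorname{span}(r,\sigma)$.*

(c) *If the support of $u_0$ is unbounded above and below, the test is consistent against $\mu=\beta'r+\ell$ for every $\ell\notin\operatorname{span}(r,\sigma)$.*

The exceptional direction $\sigma$ cannot be avoided. By Theorem 4.1(b), under Assumption 5 no test has nontrivial limiting power against $\beta'r+n^{-1/2}\sigma$.

PROOF. (a) Lemmas 2.1(a) and 2.2 give convergence of the finite-dimensional distributions of $G_n$. The bound $EG_{nj}^2\le Cj^C$ gives tightness. Thus $G_n\to_d\mathbb G$.

Lemma 2.1 does not use the nonsingularity in Assumption 3, so it also applies to the regressors $(r',\ell)'$. It shows that the local alternative adds $D[\ell/\sigma]+o_p(1)$ to $n^{1/2}\bar g(b)$, uniformly in shrinking neighborhoods of $\beta$. It also shows that the approximations of $\hat D$ and $\hat\Omega$ remain valid. The LSE changes by $O_p(n^{-1/2})$. The proof of Theorem 2.1 therefore still applies, and, uniformly for bounded $x$,

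$$n^{1/2}\bar g(\beta^\circ+n^{-1/2}x)=G_n+D[\ell/\sigma]-Dx+o_p(1)$$

in $\|\cdot\|_*$, with $G_n$ computed from (2.3).

By (2.7), $\|\bar g(\check\beta)\|_*\le\|\bar g(b)\|_*+|b-\check\beta|/K$ for every admissible $b$. Hence

$$\mathcal T_n=\min_{x\in\mathcal N^\perp}\|G_n+D[\ell/\sigma]-Dx\|_*+o_p(1),$$

which gives the first limit.

By Lemma 2.1, the conditional law of $\hat\Omega^{1/2}\zeta$ converges in probability to that of $\mathbb G$. In the definition of $\mathcal T_n^*$, only $|x|\le K\|\hat\Omega^{1/2}\zeta\|_*$ matters, so $\hat D$ may be replaced by $D_n$. The minimum is then attained in $\mathcal N^\perp$ at a point of order $O_p(1)$. We may therefore replace $D_n$ by $D$ and drop the penalty. This gives the second limit.

Finally, the shift vanishes exactly when $D[(\ell-c'r)/\sigma]=0$ for some $c$. By Lemma 2.4, this means that $\ell\in\operatorname{span}(r,\sigma)$.

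(b) The norm of a nonzero centered Gaussian element has a continuous distribution function that is strictly increasing on $(0,\infty)$. In an eigenbasis of the covariance, the squared norm is a sum of independent squares. A nonzero shift makes each square stochastically larger, and at least one strictly so. This proves the assertions about size and power.

Under Assumption 5, (4.1) extends to the functions $U_{jt}$ by smoothing and truncation. For finitely supported $\theta$ and large $n$,

$$(n-K)\,\theta'D[z]=E\Big\{\sum_t\theta'g_t(\beta)\sum_{s=1}^nz_s\psi_s\Big\}.$$

Since $f_\psi$ is bounded, $(\theta'D[z])^2\le C\,\theta'\Omega\theta\,Ez_0^2$. If $\Pi_*\mathbb G=0$ a.s., then $D'\theta=0$ implies $\theta'\Omega\theta=0$, and hence $\theta'D[z]=0$. Thus every $D[z]$ lies in the column space of $D$. By Lemma 2.4, $L_2$ of the law of $X_0$ then has dimension at most $q+1$.

(c) The design is mixing by (2.1), so $(X,u)$ is ergodic. The LSE converges, and so $\check\beta$ lies in a fixed compact set with probability tending to one. On that set, each $\bar g_j(b)$ converges uniformly to the continuous function $Eg_{j0}(b)$. Also, $\sum_j2^{-j}\hat\Omega_{jj}=O_p(L)$, so the critical value is $o_p(n^{1/2})$. By compactness, it suffices to show that no $b$ makes all the $Eg_{j0}(b)$ vanish.

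Suppose some $b$ does. Put

$$z=(\mu-b'r)/\sigma,\qquad \omega(y)=E|u_0+y|,\qquad \chi(y)=y/\omega(y).$$

The equations with $Q(y)=y_1|y_m|$ extend from boxes to all antisymmetric weights for which the expectation exists. The weight $\{\chi(z_0)-\chi(z_l)\}/(\sigma_0\sigma_l)$ gives

$$E\big[\{\chi(z_0)-\chi(z_l)\}(u_0+z_0)|u_l+z_l|\big]=0,\qquad l\ge1.$$

Taking Cesàro limits in $l$, we obtain

$$E\{z_0^2/\omega(z_0)\}\,E\omega(z_0)=(Ez_0)^2.$$

This is equality in the Cauchy–Schwarz inequality, so $\chi(z_0)$ is constant. But

$$\frac{1+\chi(y)}{1-\chi(y)}=\frac{E(u_0+y)_+}{E(u_0+y)_-}$$

is strictly increasing. Hence $z$ is constant, which contradicts $\ell\notin\operatorname{span}(r,\sigma)$. □

## APPENDIX

We first verify Assumption 1 for Gaussian designs.

LEMMA A.1. *Let $X_t$ be a fixed measurable function of $\xi_t$, where $\xi$ is a centered stationary Gaussian vector process. Suppose that its autocovariance matrices are symmetric and that its spectral density is at least $cI$ for some $c>0$. With $\mathcal G_0$ generated by $\xi_s$, $s\le0$, suppose that*

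$$\|E(\xi_l|\mathcal G_0)\|_2\le Cl^{-\delta},\qquad \|E(\xi_{l+1}-\xi_l|\mathcal G_0)\|_2\le Cl^{-1-\delta},\qquad l\ge1.$$

*Then Assumption 1 holds.*

For scalar processes, symmetry is automatic. The two bounds hold with $\delta=1-h$ for a Gaussian moving average whose coefficients are $O(j^{h-3/2})$ and have first differences $O(j^{h-5/2})$. This covers the FARIMA case. The Mandelbrot–van Ness kernel of fractional Gaussian noise has the same two orders, so that process is covered too.

PROOF. Symmetry of the autocovariances gives time reversibility. It is enough to prove (2.1) and (2.2) for $\xi$ itself. We may assume $l\ge2m$, since both inequalities are trivial when $l\le Cm^C$.

Let $\mathcal H$ be the linear span of the coordinates of $\xi_{1-m},\ldots,\xi_0$. Reversal is an isometric involution of $\mathcal H$, with orthogonal eigenspaces $\mathcal H_+$ and $\mathcal H_-$. A unit vector $\sum c_i'\xi_i$ has $\sum|c_i|\le Cm^{1/2}$, by the spectral lower bound. If it belongs to $\mathcal H_-$, then $\sum c_i=0$. Summation by parts then expresses it in the increments $\xi_{i+1}-\xi_i$, with coefficients of total size at most $Cm^{3/2}$.

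Let $P$ be the restriction to $\mathcal H$ of the projection onto the closed span of $\xi_s$, $s\le-l$. It follows that

$$\rho:=\|P\|\le Cm^{1/2}l^{-\delta},\qquad \rho_-:=\|P|_{\mathcal H_-}\|\le Cm^{3/2}l^{-1-\delta}.$$

Conditional expectation given these variables acts on the kernel of the $k$th Wiener chaos as $P^{\otimes k}$; see [9], Chapter 4. Since $\rho\le1$, this proves (2.1).

For (2.2), we may assume $\rho\le1/2$, as otherwise $l\le Cm^C$. If $F$ is antisymmetric, its conditional expectation given $\mathcal H_+$ is zero. Its $k$th kernel $f$ is therefore orthogonal to $\mathcal H_+^{\otimes k}$, and has an orthogonal decomposition

$$f=\sum_{i=1}^kf_i,\qquad f_i\in\mathcal H_+^{\otimes(i-1)}\otimes\mathcal H_-\otimes\mathcal H^{\otimes(k-i)}.$$

Consequently,

$$\|P^{\otimes k}f\|\le k^{1/2}\rho^{k-1}\rho_-\|f\|\le\rho_-\|f\|.$$

Summing squares over the chaoses proves (2.2). □

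Two variance bounds follow from Assumption 1. Let $F_t$ be the shifts of a square integrable function of a design block of length $m$. For real numbers $x_1,\ldots,x_n$, bounding covariances by (2.1) and (2.2) gives

$$\operatorname{Var}\Big(\sum_tx_tF_t\Big)\le Cm^Cn^{1-\delta}\|F\|_2^2\sum_tx_t^2, \tag{A.1}$$

$$E\Big(\sum_tx_tF_t\Big)^2\le Cm^C\|F\|_2^2\sum_tx_t^2\qquad\text{if $F$ is antisymmetric.} \tag{A.2}$$

We apply these conditionally on $u$.

PROOF OF LEMMA 2.1. Put $R_s=(1+\sigma_s)(1+|u_s|)+|r(X_s)|$. By Assumption 3, independence and Hölder's inequality, a product of at most $2d_j$ of these variables has $L_4$ norm at most

$$(Ce^{Cd_j})^{2d_j}\le Cj^C. \tag{A.3}$$

In particular, $\|A_{j0}\|_4+\|U_{j0}\|_4\le Cj^C$. Then (A.2) gives $EG_{nj}^2\le Cj^C$. Further,

$$\Omega_{n,jk}=n^{-1}\sum_{s,t}E(A_{js}A_{kt})U_{js}U_{kt},$$

$$|E(A_{js}A_{kt})|\le C(jk)^C(1+|s-t|)^{-1-\delta}. \tag{A.4}$$

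The ergodic theorem at each lag and dominated convergence give $\Omega_{n,jk}\to\Omega_{jk}$ in $L_1$.

Let $\dot g_{jt}=-\partial g_{jt}/\partial b$. Then

$$\dot g_{jt}(\beta)=\sum_s(A_{jt}Z_s)\frac{\partial U_{jt}}{\partial u_s}. \tag{A.5}$$

In every nonzero term, the denominator of $Z_s$ cancels a factor of $A_{jt}$. Thus both factors have $L_2$ norm at most $Cj^C$. This bounds $|D_j|$ and $E|D_{n,j}|$, and completes (a). The ergodic theorem gives $D_{n,j}\to D_j$ in $L_1$, and (A.1) gives

$$\|\hat D_j(\beta)-D_{n,j}\|_2\le Cj^Cn^{-\delta/2}. \tag{A.6}$$

For $|b-\beta|\le\epsilon\le1$, the residual $e_s(b)$ is bounded by $R_s$ and differs from $e_s(\beta)$ by at most $\epsilon R_s$. Their signs can differ only if $|u_s|\le\epsilon|Z_s|$, an event of probability at most $C\epsilon^\delta$. Change the factors one at a time, and use (A.3) and the Cauchy–Schwarz inequality. With suprema over $|b-\beta|\le\epsilon$, this yields

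$$\big\|\sup|g_{jt}(b)-g_{jt}(\beta)|\big\|_2\le Cj^C\epsilon,\qquad E\sup|\dot g_{jt}(b)-\dot g_{jt}(\beta)|\le Cj^C\epsilon^{\delta/2}. \tag{A.7}$$

Since $\|x\|_*\le\sum2^{-j/2}|x_j|$, these bounds prove (b). They also prove the assertion about $\hat D$ in (c).

For $\hat\Omega(b)-\Omega_n$, we bound three terms in $L_1$.

- By (A.7), the supremum of $|\hat\Omega(b)-\hat\Omega(\beta)|$ has expectation at most $CK^CLn^{-\eta}$.
- Applying (A.1) to $A_{jt}A_{k,t-l}$ at each lag $|l|<L$ bounds $\hat\Omega(\beta)-E\{\hat\Omega(\beta)|u\}$ by $CK^CL^Cn^{-\delta/2}$.
- By (A.4), $E\{\hat\Omega(\beta)|u\}-\Omega_n$ is bounded by $CK^C\sum_{l\ge1}\min(1,l/L)l^{-1-\delta}\le CK^CL^{-\delta}$.

All three bounds are negligible.

Finally, if $\sigma=\nu'r$, then

$$n^{1/2}\bar g_j(\beta+s\nu)=n^{-1/2}\sum_tA_{jt}Q_j(\mathbf u_t-s\mathbf 1).$$

By (A.2), its derivative in $s$ has $L_2$ norm at most $Cj^C$ for $|s|\le1$. Integrating in $s$ proves the last assertion. □

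PROOF OF LEMMA 2.2. All expectations and norms in this proof are conditional on $u$. Put $y_t=n^{-1/2}\theta_n'g_t(\beta)$ for $K<t\le n$, and $y_t=0$ otherwise. Define

$$T_t=\sum_{s\le t}y_s,\qquad \kappa_t=ET_t^2-ET_{t-1}^2,\qquad \varrho_t=n^{-1/2}\sum_{j\le K}|\theta_{nj}U_{jt}|\,\|A_{j0}\|_4,$$

with $\varrho_t=0$ outside $K<t\le n$. Then

$$\|y_t\|_4\le\varrho_t,\qquad \|E(y_t|\mathcal F_s)\|_2\le CK^C(t-s)^{-1-\delta}\varrho_t,\quad s<t. \tag{A.8}$$

By (A.3), $\Lambda:=\sum\varrho_t^2$ and $n\sum\varrho_t^4$ are moderate. So $\varrho:=\max_t\varrho_t$ is $n^{-1/4}$ times a moderate sequence. Also,

$$\mathcal E:=K^C\sum_{t-s\ge L}(t-s)^{-1-\delta}\varrho_s\varrho_t\le CK^CL^{-\delta}\Lambda$$

is negligible.

Let $\Delta_t=T_{t-1}-T_{t-L}$ and $B_t=y_t^2+2y_t\Delta_t$. Taylor's formula gives

$$e^{\mathbf iT_t}-e^{\mathbf iT_{t-1}}=\mathbf iy_te^{\mathbf iT_{t-L}}-\tfrac12B_te^{\mathbf iT_{t-1}}+O(|y_t|^3+|y_t|\Delta_t^2).$$

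The expectations of the remainders sum to at most $CL^2\varrho\Lambda$. For the first term, write

$$e^{\mathbf iT_{t-L}}=1+\sum_{s\le t-L}(e^{\mathbf iT_s}-e^{\mathbf iT_{s-1}}).$$

The $s$th increment is $\mathcal F_s$-measurable and bounded by $|y_s|$. Thus (A.8) gives

$$\sum_t|Ey_te^{\mathbf iT_{t-L}}|\le C\mathcal E.$$

It also gives $\sum_t|EB_t-\kappa_t|\le C\mathcal E$.

For the second term, let $N=\lfloor n^{1/8}\rfloor$. Replace $T_{t-1}$ by $T_{t-N}$ and apply (2.1) to $B_t$. Since $\sum_t\|B_t\|_2\le2L\Lambda$,

$$\sum_t|E(B_t-EB_t)e^{\mathbf iT_{t-1}}|\le CL\Lambda\,(L^CN^{-\delta}+N\varrho),$$

which is negligible. By (A.8), $\max|\kappa_t|\le CK^C\varrho^2$ and $\sum|\kappa_t|\le CK^C\Lambda$. So $\sum\kappa_t^2$ is negligible as well. Altogether,

$$\sum_t\big|Ee^{\mathbf iT_t}-e^{-\kappa_t/2}Ee^{\mathbf iT_{t-1}}\big|\to_p0. \tag{A.9}$$

The $\kappa_t$ need not be positive. However, uniformly in $t$,

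$$\sum_{s>t}\kappa_s=E(T_n-T_t)^2+2ET_t(T_n-T_t)\ge-C(K^CL^2\varrho^2+\mathcal E).$$

Hence, with probability tending to one, all the factors $\exp(-\frac12\sum_{s>t}\kappa_s)$ are at most 2. Multiply the differences in (A.9) by these factors and sum over $t$. The sum telescopes to $Ee^{\mathbf iT_n}-\exp(-ET_n^2/2)$, which proves the lemma. □

LEMMA A.2. *Let $u$ have the form (1.2) and be independent of the design.*

(a) *Assumptions 2 and 4 hold.*

(b) *Under Assumptions 1 and 3, $D_n-D^K$ and $\Omega_n-\Omega^K$ are negligible.*

(c) *If $I_\varepsilon<\infty$ and $f_u(\lambda)\ge c|\lambda|^{1-2H}$ for some $c>0$, then Assumption 5 holds with $f_\psi=I_\varepsilon/(4\pi^2f_u)$.*

PROOF. (a) The process is ergodic, and $\bar u=O_p(n^{H-1})$. For some $x_0>0$, we have $|Ee^{\mathbf ix\varepsilon_0}|\le e^{-x^2/4}$ when $|x|\le x_0$. Thus, for large $|x|$,

$$|Ee^{\mathbf ixu_0}|\le\exp\Big(-\frac{x^2}4\sum_{j:|a_jx|\le x_0}a_j^2\Big)\le\exp\big(-c|x|^{1/(3/2-H)}\big).$$

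This is integrable, so $u_0$ has a bounded density.

(b) Put $u_t^*=\sum_{j\le\sqrt n}a_j\varepsilon_{t-j}$. This is a conditional expectation of $u_t$, so it satisfies the same moment bounds. Moreover, $\|u_t-u_t^*\|_2\le Cn^{-(1-H)/2}$. By (a) and Chebyshev's inequality, $u_t$ and $u_t^*$ differ in sign with probability $O(n^{-\eta})$, for some $\eta>0$.

Let $j,k\le K$ and $|l|<L$, and consider $U_{jt}U_{k,t-l}$ and the derivatives $\partial U_{jt}/\partial u_s$. Replace $u$ by $u^*$ one factor at a time. By (A.3), each of these variables changes by at most $CK^Cn^{-\eta}$ in $L_1$, possibly with a smaller $\eta$. The resulting sequences are $O(\sqrt n)$-dependent and have second moments at most $CK^C$. Their sample averages therefore differ from their means by at most $CK^Cn^{-1/4}$ in $L_2$.

By (A.4), the lags $|l|\ge L$ contribute at most $CK^CL^{-\delta}$ in $L_1$ to $\Omega_n$ and $\Omega^K$. The assertion follows from the expression for $\Omega_{n,jk}$ and from (A.5).

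(c) The reciprocal of $\sum a_je^{\mathbf ij\lambda}$ is bounded. Let $\tilde a_j$, $j\in\mathbb Z$, be its Fourier coefficients. With $p$ the innovation density and $\varsigma=-p'/p$, put

$$\psi_t=\sum_j\tilde a_j\,\varsigma(\varepsilon_{t+j}).$$

Since $f_u>0$ a.e., the innovations lie in the closed linear span of $u$. Hence $\psi_t$ is a function of $u$. Integration by parts gives

$$E\{\varsigma(\varepsilon_k)G(u)\}=\sum_sa_{s-k}E\{\partial G/\partial u_s\}.$$

The convolution of $a$ and $\tilde a$ is the unit mass at zero, so (4.1) follows. Finally,

$$f_\psi(\lambda)=\frac{I_\varepsilon}{2\pi}\Big|\sum_ja_je^{\mathbf ij\lambda}\Big|^{-2}=\frac{I_\varepsilon}{4\pi^2f_u(\lambda)},$$

which is bounded and tends to zero at the origin. □
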